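# Optimal approximation guarantees for dictionary learning with a known support

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work determines how well a dictionary can be learnt in polynomial time from arbitrary data when the support of the decomposition is known. A dictionary is called $a$-conditioned if the Gram matrices of the sub-dictionaries selected by the support have no eigenvalue below $a$. One sweep of K-SVD, started from the solution of a convex problem, captures a fraction $a/(1+a)$ of the energy captured by any $a$-conditioned dictionary, up to an arbitrarily small additive error. The main result is that, for every $a\in(0,1)$, no polynomial-time algorithm guarantees a larger constant fraction unless P = NP, even if its output may be arbitrarily ill-conditioned. If every atom may be replaced by $r$ atoms, the threshold is exactly $ra/(1+ra)$. Without a conditioning assumption, capturing any fixed fraction of the energy is NP-hard, even for data that can be represented almost exactly.**

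***Index Terms*—Dictionaries, Sparse coding, K-SVD, Approximation algorithms, Computational complexity**

## I. Introduction

Dictionary learning looks for vectors, the *atoms*, such that each training signal is close to a combination of a few of them. Sparsenet [1], the Method of Optimal Directions (MOD) [2] and K-SVD [3] alternate between choosing which atoms each signal uses, the *support*, and fitting the numerical values. Mailhé and Plumbley [4] isolated the second task by fixing the support. Under rank hypotheses, they proved that the fixed points of K-SVD form a subset, in general strict, of those of the other two algorithms. They also observed that all three often miss the global minimum and that K-SVD benefits greatly from a good start. They asked whether a known support makes the problem simple.

When the support is unknown, the problem is hard to approximate [5], [6], and guarantees for arbitrary data have been obtained by enlarging both the dictionary and the sparsity [7]. Recovery results such as [8]–[10] assume a generating model. The closest earlier result is due to Le, Riccietti and Gribonval [11]. They prove NP-hardness when both factors have prescribed supports and the required accuracy is inverse polynomial in the size, and they ask whether a coarser accuracy makes that problem easy.

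In this work we find the exact approximation threshold for a known support. A convex relaxation followed by one K-SVD sweep captures, up to a small additive error, a fraction $a/(1+a)$ of the energy captured by any $a$-conditioned dictionary (Theorem 2). Our main result is that any larger constant fraction is NP-hard to guarantee (Theorem 3). For almost orthonormal sub-dictionaries the threshold is one half. Letting $a$ tend to $0$ answers the question of [11] for accuracies measured relative to the signal energy: every nontrivial constant accuracy is NP-hard, even when one factor is unconstrained. We also show that well-conditioned fixed points of K-SVD are within a constant factor of the best well-conditioned dictionary, which fails for MOD and Sparsenet (Theorem 1).

These are worst-case results. In the hard instances the dimension and the sparsity are large constants, and the number of atoms is unbounded.

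Several ideas are borrowed. The analysis of the sweep is a deterministic form of Maurey's sampling argument [12], and the relaxation resembles the latent nuclear norms of [13]. The reduction follows the pattern of Feige's agreement gadgets [14] and of long code tests [15]. The new ingredients are the Gaussian gadget of Section V-B and a decoding argument that holds for unbounded coefficients (Section V-D).

## II. Problem and algorithms

### A. Problem formulation

Let $\mathbf Y$ be a $D\times N$ training matrix with columns $\mathbf y_n$. A support $\mathbf\Gamma$ gives the set $\gamma_n\subset[1,M]$ of atoms available to the signal $n$. We write $\gamma^m$ for the set of signals that may use the atom $m$, and $\mathbf x^m$ for the $m$-th row of a coefficient matrix $\mathbf X$.

**Problem 1** (Dictionary learning with a known support [4])**.** *Given $\mathbf Y$ and $\mathbf\Gamma$, minimize*
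$$f(\mathbf\Phi,\mathbf X)=\|\mathbf Y-\mathbf\Phi\mathbf X\|_F^2$$
*over the $D\times M$ dictionaries $\mathbf\Phi$ with unit columns $\boldsymbol\varphi_m$ and the matrices $\mathbf X$ whose $n$-th column is supported in $\gamma_n$ for every $n$.*

The energy *captured* by a dictionary is
$$g(\mathbf\Phi)=\|\mathbf Y\|_F^2-\min_{\mathbf X}f(\mathbf\Phi,\mathbf X).$$
For $a\in(0,1]$, the dictionary is *$a$-conditioned* if $\|\mathbf\Phi_{\gamma_n}\mathbf x\|^2\ge a\|\mathbf x\|^2$ for all $n$ and $\mathbf x$. The value $a=1$ corresponds to orthonormal sub-dictionaries. The least-square coefficients $\mathbf X$ of an $a$-conditioned dictionary satisfy
$$g(\mathbf\Phi)=\langle\mathbf Y,\mathbf\Phi\mathbf X\rangle=\|\mathbf\Phi\mathbf X\|_F^2\ge a\|\mathbf X\|_F^2.\tag{1}$$

We also allow an algorithm to spend more atoms than its competitor. The *enlarged support* $\mathbf\Gamma^{(r)}$ replaces each atom by $r$ atoms available to the same signals. It multiplies the dictionary size and the sparsity by $r$, and $\mathbf\Gamma^{(1)}=\mathbf\Gamma$.

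### B. The K-SVD sweep

Let $\mathbf Z_m$ be the contribution of the atom $m$, a $D\times N$ matrix whose columns outside $\gamma^m$ vanish. A sweep visits $m=1,\dots,M$ in turn. It forms
$$\mathbf E_m=\Big[\mathbf Y-\sum_{j\ne m}\mathbf Z_j\Big]_{\gamma^m},$$
takes a principal left singular vector of $\mathbf E_m$ as $\boldsymbol\varphi_m$, sets $\mathbf x^m=\boldsymbol\varphi_m^T\mathbf E_m$ on $\gamma^m$, and replaces $\mathbf Z_m$ by $\boldsymbol\varphi_m\mathbf x^m$.

The sweep does not require the initial contributions to have rank one. We may therefore start it from a minimizer of the convex function
$$h(\mathbf Z)=\Big\|\mathbf Y-\sum_m\mathbf Z_m\Big\|_F^2+\sum_m\|\mathbf Z_m\|_*^2,$$
where $\|\cdot\|_*$ is the nuclear norm.

**Algorithm 1** K-SVD with a convex start

1. Find contributions $\mathbf Z$ with $h(\mathbf Z)\le\min h+\varepsilon\|\mathbf Y\|_F^2$.
2. Run one sweep from $\mathbf Z$ and return $(\mathbf\Phi,\mathbf X)$.

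The minimizers of $h$ lie in the ball $\sum_m\|\mathbf Z_m\|_F^2\le\|\mathbf Y\|_F^2$. On this ball, $h$ is Lipschitz with a constant $\mathrm{poly}(M,D)\|\mathbf Y\|_F$. Projected subgradient descent thus performs step 1 in time polynomial in the input size and $1/\varepsilon$. Computing the singular vectors to finite precision only adds another arbitrarily small multiple of $\|\mathbf Y\|_F^2$ to the error.

## III. Quality of the fixed points

At a fixed point of K-SVD, $\mathbf X$ is the least-square coefficient matrix and every $\boldsymbol\varphi_m$ is a principal left singular vector of $\mathbf E_m$ [4, Theorem 3]. This already gives a global guarantee.

**Theorem 1.** *If $\mathbf\Phi$ is an $a$-conditioned fixed point of K-SVD and $\mathbf\Phi^\star$ is any $a^\star$-conditioned dictionary, then*
$$g(\mathbf\Phi)\ge\big(1+1/\sqrt{aa^\star}\big)^{-2}g(\mathbf\Phi^\star).$$
*For fixed points of MOD and Sparsenet, the ratio $g(\mathbf\Phi)/g(\mathbf\Phi^\star)$ can be arbitrarily small even when $a=a^\star=1$.*

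*Proof:* Let $\mathbf R=\mathbf Y-\mathbf\Phi\mathbf X$. The largest singular value of $\mathbf E_m$ is $\|\mathbf x^m\|$, and $\mathbf R_{\gamma^m}=(\mathbf I-\boldsymbol\varphi_m\boldsymbol\varphi_m^T)\mathbf E_m$. Hence $\|\mathbf R_{\gamma^m}\|_{\rm op}\le\|\mathbf x^m\|$. With $\mathbf X^\star$ the least-square coefficients of $\mathbf\Phi^\star$, Equation (1) gives
$$\begin{aligned}g(\mathbf\Phi^\star)&=\langle\mathbf\Phi\mathbf X,\mathbf\Phi^\star\mathbf X^\star\rangle+\sum_m\langle\mathbf R,\boldsymbol\varphi_m^\star\mathbf x^{\star m}\rangle\\&\le\sqrt{g(\mathbf\Phi)g(\mathbf\Phi^\star)}+\|\mathbf X\|_F\|\mathbf X^\star\|_F\\&\le\big(1+1/\sqrt{aa^\star}\big)\sqrt{g(\mathbf\Phi)g(\mathbf\Phi^\star)}.\end{aligned}$$

For the second claim we rescale the example of [4]. Take one atom and the two signals $(u,-1)^T$ and $(u,1)^T$. The atom $(0,1)^T$ has $\mathbf R\mathbf X^T=0$, so it is fixed for MOD and Sparsenet. It captures the energy $2$, whereas $(1,0)^T$ captures $2u^2$. ■

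## IV. K-SVD with a convex start

Theorem 1 depends on the conditioning of the point reached by K-SVD, which the algorithm does not control. The convex start removes that hypothesis and improves the constant.

**Lemma 1.** *A sweep started from any contributions $\mathbf Z$ returns a point with $f(\mathbf\Phi,\mathbf X)\le h(\mathbf Z)$.*

*Proof:* Let $\sigma$ be the largest singular value of $\mathbf E_m$, and identify $\mathbf Z_m$ with its restriction to $\gamma^m$. Before the update of the atom $m$,
$$\|\mathbf E_m-\mathbf Z_m\|_F^2+\|\mathbf Z_m\|_*^2\ge\|\mathbf E_m\|_F^2-2\sigma\|\mathbf Z_m\|_*+\|\mathbf Z_m\|_*^2\ge\|\mathbf E_m\|_F^2-\sigma^2.$$
The right hand side is the error on $\gamma^m$ after the update. So the total error, plus the sum of $\|\mathbf Z_j\|_*^2$ over the atoms not yet visited, never increases. This quantity starts at $h(\mathbf Z)$ and ends at $f(\mathbf\Phi,\mathbf X)$. ■

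**Theorem 2.** *For all $\mathbf Y$, $\mathbf\Gamma$ and $r\ge1$, the output of Algorithm 1 on the support $\mathbf\Gamma^{(r)}$ satisfies*
$$f(\mathbf\Phi,\mathbf X)\le f(\mathbf\Phi^\star,\mathbf X^\star)+\frac1r\|\mathbf X^\star\|_F^2+\varepsilon\|\mathbf Y\|_F^2\tag{2}$$
*for every point $(\mathbf\Phi^\star,\mathbf X^\star)$ admissible for $\mathbf\Gamma$. In particular, if $\mathbf\Phi^\star$ is $a$-conditioned, then*
$$g(\mathbf\Phi)\ge\frac{ra}{1+ra}\,g(\mathbf\Phi^\star)-\varepsilon\|\mathbf Y\|_F^2.\tag{3}$$

*Proof:* Give the contribution $\boldsymbol\varphi_m^\star\mathbf x^{\star m}/r$ to each of the $r$ copies of the atom $m$. The value of $h$ is then $f(\mathbf\Phi^\star,\mathbf X^\star)+\|\mathbf X^\star\|_F^2/r$, so Lemma 1 implies (2).

Now let $\mathbf X^\star$ be the least-square coefficients and apply (2) to $(\mathbf\Phi^\star,t\mathbf X^\star)$. By (1),
$$f(\mathbf\Phi,\mathbf X)\le\|\mathbf Y\|_F^2-\Big(2t-t^2\big(1+\tfrac1{ra}\big)\Big)g(\mathbf\Phi^\star)+\varepsilon\|\mathbf Y\|_F^2.$$
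The choice $t=ra/(1+ra)$ gives (3). ■

Further K-SVD iterations cannot increase the error, so they preserve both guarantees.

## V. Hardness of improving on K-SVD

We now show that the constant in (3) is the best possible. Throughout this section $a\in(0,1]$ and $r\ge1$ are fixed, and $\eta\in(0,1/4)$ is a small parameter.

### A. Two known results

A *Label Cover* instance is a bipartite graph with left vertices $v$, right vertices $w$, and a map $\pi_e:[1,L]\to[1,L']$ on each edge $e$. A labeling gives a label in $[1,L]$ to each left vertex and a label in $[1,L']$ to each right vertex. It satisfies the edge $e=(v,w)$ if $\pi_e$ sends the label of $v$ to the label of $w$.

**Fact 1** ([16], [17]; see [14])**.** *For every $\eta>0$ there are integers $L,L',k$ such that, among instances whose right vertices all have degree $k$, it is NP-hard to distinguish those where some labeling satisfies every edge from those where no labeling satisfies more than a fraction $\eta$ of the edges.*

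The second result is the Gaussian maximal correlation inequality. Its vector form follows from the scalar one by a singular value decomposition and a Hermite expansion.

**Fact 2** ([18])**.** *If two standard Gaussian vectors are jointly Gaussian, with a cross-covariance of operator norm at most $\rho$, then any square-integrable function of the first and any square-integrable function of the second have correlation at most $\rho$ in absolute value.*

### B. A random training signal

Let $T\ge5kL^5/\eta^3$ be a multiple of $2^L$, and let $K=kT$. Let $\mathbf s_1,\dots,\mathbf s_T$ list each vector of $\{-1,1\}^L$ equally often.

Fix a right vertex $w$ and number its edges $e=1,\dots,k$. A *position* is a pair $i=(e,j)$ with $j\in[1,T]$. We number the positions from $1$ to $K$ and write $v_i$ or $v_e$ for the left end of $e$. Consider vectors $\boldsymbol\theta=(z_0,\mathbf z)$, made of a scalar block $z_0$ and of one block $\mathbf z_i\in\mathbb R^L$ per position. Define
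$$t_{e\ell}=\frac1{\sqrt T}\sum_{j}s_{j,\ell}\,z_{(e,j),\ell},\qquad\bar t_{eb}=\sum_{\ell\in\pi_e^{-1}(b)}t_{e\ell},\qquad\tau_b=\frac1{\sqrt k}\sum_e\bar t_{eb},\qquad\tau=\sum_b\tau_b,$$
and the quadratic form
$$q(\boldsymbol\theta)=(z_0+\sqrt a\,\tau)^2+\Big(\sum_{e,b}\bar t_{eb}^2-\sum_b\tau_b^2\Big)+\Big(\|\mathbf z\|^2-\sum_{e,\ell}t_{e\ell}^2\Big).\tag{4}$$
The three terms are nonnegative by the Cauchy–Schwarz inequality. Let $\mathbf\Sigma_0$ be the matrix of $q$.

If $\mathbf z$ is supported on at most two positions, then $\sum t_{e\ell}^2\le2\|\mathbf z\|^2/T$, and both $\sum\bar t_{eb}^2$ and $\tau^2$ are at most $2L\|\mathbf z\|^2/T$. Therefore
$$\big|q(0,\mathbf z)-\|\mathbf z\|^2\big|\le\frac{4L}T\|\mathbf z\|^2\le\eta\|\mathbf z\|^2.\tag{5}$$

Let $\mathbf\Sigma$ be obtained from $(1-2\eta)\mathbf\Sigma_0$ by replacing each diagonal block with the identity. By (5) and $q(1,0)=1$, this adds a block diagonal matrix with eigenvalues in $[\eta,3\eta]$. So
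$$(1-2\eta)q(\boldsymbol\theta)+\eta\|\boldsymbol\theta\|^2\le\boldsymbol\theta^T\mathbf\Sigma\boldsymbol\theta\le(1-2\eta)q(\boldsymbol\theta)+3\eta\|\boldsymbol\theta\|^2.\tag{6}$$
Also by (5), the block of $\mathbf\Sigma$ between two distinct positions has operator norm at most $(1-2\eta)4L/T$.

The random experiment is the following. Draw $w$ uniformly, then draw the $D\times(1+KL)$ matrix
$$\mathbf G=[\mathbf y,\mathbf G_1,\dots,\mathbf G_K]=\mathbf H+\sqrt\eta\,\mathbf\Omega.$$
Here $\mathbf H$ has independent rows of law $\mathcal N(0,(\mathbf\Sigma-\eta\mathbf I)/D)$, and $\mathbf\Omega$ is an independent matrix with independent $\mathcal N(0,1/D)$ entries. Both are split into blocks in the same way as $\mathbf G$. The rows of $\mathbf G$ have covariance $\mathbf\Sigma/D$, so $\mathbf G^T\mathbf G$ is close to $\mathbf\Sigma$ for large $D$.

The column $\mathbf y$ will be a training signal. Up to rounding, its support will consist of the $K$ atoms *indexed* by the pairs $(v_i,\mathbf G_i)$. Since the diagonal blocks of $\mathbf\Sigma$ are identities, the law of $(\mathbf H_i,\mathbf\Omega_i)$ is the same for all $w$ and all positions $i$.

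### C. Consistent labels

A labeling suggests taking as the atom $(v,\mathbf G_i)$ the column of $\mathbf G_i$ given by the label of $v$.

**Lemma 2.** *Let $\ell_1,\dots,\ell_k$ be labels with $\pi_e(\ell_e)=b$ for all $e$. The submatrix of $\mathbf\Sigma$ on the $K$ coordinates $((e,j),\ell_e)$ has its eigenvalues in $[a-\eta,1+\eta]$. Moreover there is a vector $\mathbf z$ supported on these coordinates, of norm $1/\sqrt a$, such that $\boldsymbol\theta=(1,\mathbf z)$ satisfies $\boldsymbol\theta^T\mathbf\Sigma\boldsymbol\theta\le6\eta/a$.*

*Proof:* For $\mathbf z$ supported on these coordinates, $\sum\bar t_{eb}^2=\sum t_{e\ell}^2$ and $\tau_b=\tau$, while the other $\tau_{b'}$ vanish. Furthermore $\tau=\langle\boldsymbol\sigma,\mathbf z\rangle$, where $\boldsymbol\sigma$ is the unit vector with entries $s_{j,\ell_e}/\sqrt K$. Hence
$$q(z_0,\mathbf z)=(z_0+\sqrt a\,\tau)^2-\tau^2+\|\mathbf z\|^2.$$
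For $z_0=0$ this lies between $a\|\mathbf z\|^2$ and $\|\mathbf z\|^2$. For $z_0=1$ and $\mathbf z=-\boldsymbol\sigma/\sqrt a$ it vanishes. Both claims follow from (6). ■

### D. From arbitrary atoms to labels

A dictionary on the enlarged support can do much more than select columns. We model it by arbitrary measurable maps $A_v:\mathbb R^{D\times L}\to\mathbb R^{D\times r}$, each taking finitely many values. Put $\mathbf A_i=A_{v_i}(\mathbf G_i)$. Let $\mathcal S$ be the span of the columns of all the $\mathbf A_i$, and let $\mathcal S_i$ be the same span with the position $i$ left out.

The difficulty is that useful information can be hidden at an arbitrarily small scale in an atom, and then be revealed by cancellation with other atoms. The next lemma lets us simulate such cancellations without knowing $w$.

**Lemma 3.** *Let $\mathbf A$ be a $D\times r$ matrix and $\mathcal E_0,\dots,\mathcal E_J$ subspaces of $\mathbb R^D$. Call the index $j$ essential if some $\mathbf x\in\mathbb R^r$ satisfies*
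$$\operatorname{dist}\Big(\mathbf A\mathbf x,\sum_{j'\ne j}\mathcal E_{j'}\Big)>r\operatorname{dist}(\mathbf A\mathbf x,\mathcal E_j).$$
*Then at most $r$ indices are essential.*

*Proof:* Suppose that $r+1$ indices have witnesses $\mathbf x_j$. These vectors are linearly dependent, and a nonzero multiple of a witness is a witness. After rescaling them and discarding some, we obtain a nonempty family of at most $r+1$ witnesses with sum zero.

Choose $j$ in that family with the largest $\operatorname{dist}(\mathbf A\mathbf x_j,\mathcal E_j)$. Since $-\mathbf A\mathbf x_j$ is the sum of the other $\mathbf A\mathbf x_{j'}$, its distance to $\sum_{j'\ne j}\mathcal E_{j'}$ is at most $r\operatorname{dist}(\mathbf A\mathbf x_j,\mathcal E_j)$. This is a contradiction. ■

Let $\xi_1,\dots,\xi_K$ be additional independent uniform random variables.

**Lemma 4.** *There are numbers $\delta_D$, depending only on $D,K,L,r,\eta$ and tending to $0$ as $D\to\infty$, with the following property. For any Label Cover instance and any maps $A_v$, there is a function $C$, whose values are orthogonal projections of $\mathbb R^L$ of rank at most $r$, such that the projections $\mathbf C_i=C(v_i,\mathbf H_i,\mathbf\Omega_i,\xi_i)$ satisfy*
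$$\operatorname{dist}(\mathbf y,\mathcal S)^2\ge\min\big\{\boldsymbol\theta^T\mathbf\Sigma\boldsymbol\theta:\ z_0=1,\ \mathbf z_i\in\operatorname{range}\mathbf C_i\ \forall i\big\}-\delta_D\tag{7}$$
*with probability at least $1-\delta_D$.*

*Proof:* We write $o(1)$ for quantities that tend to $0$ in probability as $D\to\infty$, at a rate depending only on $K,L,r,\eta$. We have $\mathbb E\|\mathbf G^T\mathbf G-\mathbf\Sigma\|_F^2\le2(1+KL)^2/D$. Hence $\mathbf G^T\mathbf G=\mathbf\Sigma+o(1)$ and $\|\mathbf y\|=1+o(1)$.

*Definition of $C$.* Let $I$ be a uniformly random position, and let $\Lambda(\cdot\mid v,\mathbf h)$ be the conditional law of $\mathcal S_I$ given $v_I=v$ and $\mathbf H_I=\mathbf h$. This law averages over $w$. Let $J=\lceil\sqrt D\rceil$. For each position $i$, use $\xi_i$ to draw $J$ independent subspaces from $\Lambda(\cdot\mid v_i,\mathbf H_i)$. Let $\mathcal F_i$ be their sum and $\mathbf Q_i$ the orthogonal projection on $\mathcal F_i^\perp$.

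We define $\mathbf C_i$ as the projection on the column space of the $L\times r$ matrix $\mathbf\Omega_i^T\mathbf Q_i\mathbf A_i$. It depends only on $(v_i,\mathbf H_i,\mathbf\Omega_i,\xi_i)$, as required.

*The simulated subspaces are as good as the true one.* The block $\mathbf\Omega_i$ is independent of $(w,\mathbf H,\mathcal S_i,\xi_i)$. So, conditionally on $(v_I,\mathbf H_I,\mathbf\Omega_I)$, the matrix $\mathbf A_I$ is fixed, and $\mathcal S_I$ and the $J$ simulated subspaces are independent and identically distributed. By Lemma 3 and symmetry, $\mathcal S_I$ is essential among them with probability at most $r/(J+1)$. Therefore, with probability at least $1-rK/(J+1)$,
$$\|\mathbf Q_i\mathbf A_i\mathbf x\|\le r\operatorname{dist}(\mathbf A_i\mathbf x,\mathcal S_i)\qquad\text{for all }i\text{ and }\mathbf x.\tag{8}$$

*Correlation with the noise.* Let $\hat{\mathbf y}$ be the projection of $\mathbf y$ on $\mathcal S$. For each position $i$, choose $\mathbf x_i$ with $\hat{\mathbf y}-\mathbf A_i\mathbf x_i\in\mathcal S_i$. Then $\operatorname{dist}(\mathbf A_i\mathbf x_i,\mathcal S_i)\le\|\mathbf y\|$. The vector $\hat{\mathbf y}-\mathbf Q_i\mathbf A_i\mathbf x_i$ belongs to $\mathcal S_i+\mathcal F_i$, and under (8) its norm is at most $(r+1)\|\mathbf y\|$.

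The subspace $\mathcal S_i+\mathcal F_i$ is independent of $\mathbf\Omega_i$ and has dimension at most $(J+1)rK$. The projection of $\mathbf\Omega_i$ on it thus has expected squared Frobenius norm at most $(J+1)rKL/D$, which tends to $0$. It follows that
$$\mathbf\Omega_i^T\hat{\mathbf y}=\mathbf\Omega_i^T\mathbf Q_i\mathbf A_i\mathbf x_i+o(1),\tag{9}$$
and the first term lies in the range of $\mathbf C_i$. Likewise the column $\mathbf\Omega_0$ is independent of $\mathcal S$, whose dimension is at most $rK$, so
$$\mathbf\Omega_0^T\hat{\mathbf y}=o(1).\tag{10}$$

*From the noise to the signal.* Let $\mathbf\Xi=\mathbf\Omega-\sqrt\eta\,\mathbf G\mathbf\Sigma^{-1}$. Given $w$, this Gaussian matrix is uncorrelated with $\mathbf G$, hence independent of it, and its rows have covariance $(\mathbf I-\eta\mathbf\Sigma^{-1})/D\preceq\mathbf I/D$. Since $\hat{\mathbf y}$ is a function of $(w,\mathbf G)$, we get $\mathbf\Xi^T\hat{\mathbf y}=o(1)$. So the vector $\boldsymbol\beta=\mathbf\Sigma^{-1}\mathbf G^T\hat{\mathbf y}$ satisfies
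$$\boldsymbol\beta=\eta^{-1/2}\mathbf\Omega^T\hat{\mathbf y}+o(1).$$
Let $\boldsymbol\alpha=(1,0)-\boldsymbol\beta$. By (9) and (10), $\boldsymbol\alpha$ is within $o(1)$ of a vector that is admissible in (7). Its norm is bounded with probability tending to $1$, because $\|\mathbf\Sigma^{-1}\|_{\rm op}\le1/\eta$ and $\|\mathbf\Sigma\|_{\rm op}\le1+KL$.

Finally $\mathbf G^T(\mathbf y-\hat{\mathbf y})=\mathbf\Sigma\boldsymbol\alpha+o(1)$, and so
$$\|\mathbf y-\hat{\mathbf y}\|^2\ge2\boldsymbol\alpha^T\mathbf G^T(\mathbf y-\hat{\mathbf y})-\|\mathbf G\boldsymbol\alpha\|^2=\boldsymbol\alpha^T\mathbf\Sigma\boldsymbol\alpha+o(1).$$
This proves (7). ■

### E. Inconsistent labels

Lemma 4 says that the atoms at the position $i$ act as at most $r$ combinations of the columns of $\mathbf G_i$. These combinations are chosen without knowledge of $w$ or of the signs. We now bound what they can achieve.

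**Lemma 5.** *If no labeling satisfies more than a fraction $\eta$ of the edges, then for all maps $A_v$,*
$$\mathbb E\min\{1,\operatorname{dist}(\mathbf y,\mathcal S)^2\}\ge\frac1{1+ra}-(r+3)\eta-2\delta_D.$$

*Proof:* The law of $\mathbf C_i$ given $w$ depends only on $v=v_i$. We can therefore define
$$p_v(\ell)=\frac{\mathbb E[(\mathbf C_i)_{\ell\ell}\mid w]+\eta/L}{1+\eta}.$$
These numbers belong to $(0,1]$ and their sum over $\ell$ is at most $r$. For a right vertex $w$, put
$$P_{eb}=\sum_{\ell\in\pi_e^{-1}(b)}p_{v_e}(\ell),\qquad P_b=\frac1k\sum_eP_{eb},\qquad P(w)=\max_bP_b.$$
Give each $v$ a random label, equal to $\ell$ with probability at least $p_v(\ell)/r$, and give each $w$ a label that maximizes $P_b$. The expected fraction of satisfied edges is at least $\mathbb EP(w)/r$. Hence
$$\mathbb EP(w)\le r\eta.\tag{11}$$

Now fix $w$ and consider the matrices
$$\mathbf S_e=\frac1T\sum_j\operatorname{diag}(\mathbf s_j)\,\mathbf C_{(e,j)}\operatorname{diag}(\mathbf s_j).$$
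Since the signs are balanced, $\mathbb E\mathbf S_e$ is the diagonal part of $\mathbb E\mathbf C_{(e,1)}$.

Each entry of $\mathbf S_e$ is an average of $T$ variables with values in $[-1,1]$. After averaging out the independent $\mathbf\Omega_i$ and $\xi_i$, Fact 2 applied to the blocks of $\mathbf H$ bounds their pairwise covariances by $4L/T$. So each entry has variance at most $5L/T$, and
$$\mathbb E\sum_e\|\mathbf S_e-\mathbb E\mathbf S_e\|_F^2\le5kL^3/T\le\eta\,(\eta/L)^2.$$
By Markov's inequality, with probability at least $1-\eta$,
$$\mathbf S_e\preceq(1+\eta)\operatorname{diag}(p_{v_e})\qquad\text{for all }e.\tag{12}$$

Assume (12) and let $\boldsymbol\theta=(1,\mathbf z)$ be admissible in (7). Since $\mathbf z_i=\mathbf C_i\mathbf z_i$, the vector $(t_{e\ell})_\ell$ is the image of $(\mathbf z_{(e,j)})_j$ under the matrix $\mathbf B_e$ with blocks $T^{-1/2}\operatorname{diag}(\mathbf s_j)\mathbf C_{(e,j)}$. As $\mathbf B_e\mathbf B_e^T=\mathbf S_e$, we obtain
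$$\sum_{e,\ell}\frac{t_{e\ell}^2}{p_{v_e}(\ell)}\le(1+\eta)\|\mathbf z\|^2.\tag{13}$$

For each nonempty preimage $\pi_e^{-1}(b)$ we also have
$$\sum_{\ell\in\pi_e^{-1}(b)}t_{e\ell}^2\Big(\frac1{p_{v_e}(\ell)}-1\Big)\ge\bar t_{eb}^2\Big(\frac1{P_{eb}}-1\Big).\tag{14}$$
If $P_{eb}\ge1$, this holds because the left hand side is nonnegative. Otherwise it follows from $1-p_{v_e}(\ell)\ge1-P_{eb}$ and the Cauchy–Schwarz inequality.

Suppose that $P(w)\le1$. We combine (4), (13) and (14), omitting the terms that correspond to empty preimages. We then use the Cauchy–Schwarz inequality over $e$, and again over $b$ with $\sum_bP_b\le r$:
$$\begin{aligned}q(\boldsymbol\theta)+\eta\|\mathbf z\|^2&\ge(1+\sqrt a\,\tau)^2+\sum_{e,b}\frac{\bar t_{eb}^2}{P_{eb}}-\sum_b\tau_b^2\\&\ge(1+\sqrt a\,\tau)^2+\sum_b\frac{1-P_b}{P_b}\,\tau_b^2\\&\ge(1-P(w))\Big((1+\sqrt a\,\tau)^2+\frac{\tau^2}r\Big)\ \ge\ \frac{1-P(w)}{1+ra}.\end{aligned}$$
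By (6), the minimum in (7) is at least $(1-2\eta)(1-P(w))/(1+ra)$. This bound is trivially true when $P(w)>1$, and it never exceeds $1$.

Both (7) and (12) hold outside an event of probability at most $\eta+\delta_D$. Taking expectations and using (11) completes the proof. ■

### F. The approximation threshold

It remains to replace the random experiment by a finite training set.

**Theorem 3.** *For all $a\in(0,1]$, $r\ge1$ and $\varepsilon>0$, there are constants $D$ and $K$ such that the following holds. Given a rational training matrix $\mathbf Y$ with $D$ rows and a support $\mathbf\Gamma$ with $K$ atoms per signal, it is NP-hard to distinguish between these two cases:*

1) *some point $(\mathbf\Phi^\star,\mathbf X^\star)$ admissible for $\mathbf\Gamma$ has $f(\mathbf\Phi^\star,\mathbf X^\star)\le\varepsilon\|\mathbf Y\|_F^2$, and the Gram matrix of every $\mathbf\Phi^\star_{\gamma_n}$ has its eigenvalues in $[a-\varepsilon,1+\varepsilon]$;*

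2) *every point $(\mathbf\Phi,\mathbf X)$ admissible for $\mathbf\Gamma^{(r)}$ has*
$$f(\mathbf\Phi,\mathbf X)\ge\Big(\frac1{1+ra}-\varepsilon\Big)\|\mathbf Y\|_F^2.$$

*Proof:* Choose $\eta<1/4$ so that $6\eta/a$ and $(r+3)\eta$ are below $\varepsilon/2$. This fixes $L,L',k$, and then $T$ and $K$. Let $\delta>0$ be small. The notation $O(\delta)$ below hides constants that depend on the parameters fixed so far, but not on $D$.

Choose $D$ so large that $\delta_D\le\delta$ and that, for every $w$, the event
$$\mathcal T=\{\|\mathbf G^T\mathbf G-\mathbf\Sigma\|_{\rm op}\le\delta\}$$
has probability at least $1-\delta$. Let $\tilde{\mathbf G}=[\tilde{\mathbf y},\tilde{\mathbf G}_1,\dots,\tilde{\mathbf G}_K]$ be obtained by rounding each entry of $\mathbf G$ to a rational grid, fine enough that $\|\tilde{\mathbf G}-\mathbf G\|_F\le\delta$. On $\mathcal T$, the matrix $\tilde{\mathbf G}$ takes finitely many values, all of which satisfy
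$$\tilde{\mathbf G}^T\tilde{\mathbf G}=\mathbf\Sigma+O(\delta).\tag{15}$$

The law of $\mathbf G$ depends on $w$ only through $(\pi_1,\dots,\pi_k)$, for which there are finitely many possibilities. For each of them, fix a list of $N_0$ such values whose empirical distribution is within total variation $2\delta$ of the law of $\tilde{\mathbf G}$. One sufficiently large $N_0$ works for all the lists. They do not depend on the Label Cover instance, so they are constants of the reduction.

For each $w$ and each matrix in its list, create the signal $\tilde{\mathbf y}$ with support
$$\{(v_i,\tilde{\mathbf G}_i):1\le i\le K\}.$$
The atoms are indexed by all the pairs that occur. The construction takes polynomial time. By (15) and the bound on the off-diagonal blocks of $\mathbf\Sigma$, the $K$ pairs of a signal are distinct. Also by (15), $\|\mathbf Y\|_F^2=N(1+O(\delta))$.

Suppose that a labeling $\ell(\cdot)$ satisfies every edge. Define the atom $(v,\tilde{\mathbf G}_i)$ as the normalized column $\ell(v)$ of $\tilde{\mathbf G}_i$. By Lemma 2 and (15), every sub-dictionary has Gram eigenvalues in $[a-\eta-O(\delta),1+\eta+O(\delta)]$. Moreover every signal has squared error at most $6\eta/a+O(\delta)$. This is case 1 when $\delta$ is small enough.

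Suppose instead that no labeling satisfies more than a fraction $\eta$ of the edges, and take any point admissible for $\mathbf\Gamma^{(r)}$. Let $A_v(\mathbf G_i)$ consist of the $r$ atoms attached to $(v,\tilde{\mathbf G}_i)$, or be $0$ if that pair does not occur. Then $f(\mathbf\Phi,\mathbf X)/N$ is at least the average of $\min\{1,\operatorname{dist}(\tilde{\mathbf y},\mathcal S)^2\}$ over the training set.

Passing from the lists to the law of $\tilde{\mathbf G}$ changes this average by at most $2\delta$. So does passing from $\tilde{\mathbf y}$ to $\mathbf y$. Lemma 5 now gives
$$\frac{f(\mathbf\Phi,\mathbf X)}N\ge\frac1{1+ra}-(r+3)\eta-6\delta.$$
This is case 2 when $\delta$ is small enough. ■

**Corollary 1.** *Assume that P $\ne$ NP, and fix $r\ge1$ and $\varepsilon>0$. Consider polynomial-time algorithms that return a rational dictionary, up to normalization, for the support $\mathbf\Gamma^{(r)}$.*

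1) *For any $a\in(0,1)$, no such algorithm guarantees*
$$g(\mathbf\Phi)\ge\Big(\frac{ra}{1+ra}+\varepsilon\Big)g(\mathbf\Phi^\star)$$
*for all $a$-conditioned dictionaries $\mathbf\Phi^\star$ on $\mathbf\Gamma$.*

2) *No such algorithm guarantees $g(\mathbf\Phi)\ge\varepsilon\|\mathbf Y\|_F^2$ whenever some dictionary on $\mathbf\Gamma$ captures at least $(1-\varepsilon)\|\mathbf Y\|_F^2$.*

*Proof:* The captured energy of the output can be computed in polynomial time. For the first claim, apply Theorem 3 with a value $a'$ slightly above $a$ and an accuracy much smaller than $a'-a$ and $\varepsilon$. For the second claim, apply it with $ra<\varepsilon/2$ and accuracy $\varepsilon/4$. In both situations the algorithm would distinguish the two cases. ■

## VI. Conclusion

Knowing the support does not make dictionary learning simple, and its worst-case difficulty can be measured exactly. Unless P = NP, the best fraction of the energy of an $a$-conditioned dictionary that polynomial time can guarantee is $a/(1+a)$, or $ra/(1+ra)$ with $r$ atoms in place of each. One K-SVD sweep from a convex start attains it, up to an arbitrarily small additive error. The principal singular vector condition, which separates K-SVD from MOD and Sparsenet in [4], is the property used in both of our positive results.

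Some questions remain. The representable instances of Theorem 3 have an arbitrarily small error but not a zero one, because Lemma 4 needs the noise $\mathbf\Omega$. We do not know whether the same threshold holds for exactly representable data, for small fixed sparsities, or for dictionaries that are incoherent as a whole. We also do not know whether the constant of Theorem 1 is sharp, or whether the Sparsenet start proposed in [4] has a guarantee comparable to that of the convex start.
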